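\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand\ind[1]{\mathbf{1}_{\left\{#1\right\}}}

\begin{document}

\title[The Gaussian limit for an LRU cache]{A short proof of the Gaussian limit for a large LRU cache with Zipf popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fricker, Robert and Roberts showed in 2012 that the time needed to fill an LRU cache is asymptotically Gaussian and centred on the characteristic time of the Che approximation. Their result assumes independent requests, Zipf popularity and a cache holding a fixed fraction of a growing population. This paper gives a simpler proof, for every positive Zipf exponent. The proof rests on one inequality, obtained by comparing a monotone sum with an integral, and invokes neither the Berry--Esseen inequality nor any other central limit theorem. It also sharpens the estimate of the characteristic time. As an independent complement, for independent requests with any popularity law, we reprove their Gaussian bound for the number of distinct objects requested and bound the sum of the errors in the approximate hit rates.
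\end{abstract}

\maketitle

\section{Introduction}

Exact hit rates under least recently used (LRU) replacement are too costly to compute for caches of realistic size. Performance studies rely instead on the approximation of Che, Tung and Wang \cite{CTW02}. Consider a cache with room for $C$ out of $N$ objects, and suppose each request independently picks object $n$ with probability proportional to $q(n)$. The approximation for the hit rate of that object is
\[
h(n)\approx 1-e^{-q(n)t_C},\qquad\text{where}\qquad \sum_{n=1}^N\bigl(1-e^{-q(n)t_C}\bigr)=C.
\]
The constant $t_C$ stands in for a random variable $T_C$, the time it takes for $C$ distinct objects to be requested.

The main theorem of Fricker, Robert and Roberts \cite[Proposition 3]{FRR12} justifies this substitution when $q(n)=1/n^\alpha$, $C=\lfloor\delta N\rfloor$ and $N\to\infty$, with $\alpha>0$ and $0<\delta<1$ fixed. It identifies the limit of $t_C/N^\alpha$ and states that $(T_C-t_C)/N^{\alpha-1/2}$ has a Gaussian limit with an explicit variance. Their proof applies the Berry--Esseen inequality to the number $X(t)$ of distinct objects requested by time $t$. It then uses two lemmas on the moments of $X(t)$ to expand the numerator and denominator of a standardized threshold.

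Our aim is to replace these steps by a single estimate. The logarithm of the moment generating function of $X(t)$ is a Riemann sum of a bounded \emph{monotone} function. It therefore differs from the corresponding integral by an amount bounded independently of $N$ and $t$. Both parts of the theorem can be read off from this observation.

\vspace{2mm}
\noindent\emph{Related work}

The closest work is \cite{FRR12} itself. From it we keep the passage from $T_C$ to $X(t)$, the time scale $N^\alpha$ and the device of writing a variance as a difference of means. We assume none of its results. Expanding a generating function to second order is, of course, the classical way to obtain a Gaussian limit. The saving here comes from replacing the sum by an integral before expanding.

Ros\'en \cite{Rosen70} studied the discrete-time analogue of $T_C$, the waiting time of a coupon collector with unequal probabilities. Recently, Doumas and Spektor \cite{DS26} obtained Gaussian limits for weighted coupons, which cover the present setting when $0<\alpha<1$. They use a Lindeberg criterion at time $t_C$ and then linearize, which calls for estimates of two derivatives of the mean and of the variance of increments. We need none of these estimates, but we do not treat weights. Leonardi and Torrisi \cite{LT14} adapt the proof in \cite{FRR12} to shot noise traffic, where $X(t)$ is exactly Poisson, and use its generating function to obtain large deviations.

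The asymptotic accuracy of the hit rate formula goes back to Fagin \cite{Fagin77} and, in the language of sampling, to Ros\'en \cite{Rosen72}. Jiang, Nain and Towsley \cite{JNT17} establish it for a wide class of stationary request processes.

\vspace{2mm}
Section \ref{sec:model} fixes notation and Section \ref{sec:zipf} contains the whole proof of the theorem. Section \ref{sec:general} is an independent complement on general popularity laws. It shows that the Gaussian bound for $X(t)$ in \cite[Proposition 1]{FRR12} can also be obtained without the Berry--Esseen inequality, and it bounds the summed error of the approximation.

\section{Traffic model}
\label{sec:model}

We work with the independent reference model in continuous time. The first request for object $n$, $1\le n\le N$, occurs at time $\tau_n$, where the $\tau_n$ are independent and exponential with rates $q(n)>0$. Put
\[
X(t)=\sum_{n=1}^N\ind{\tau_n\le t},\qquad m(t)=\E(X(t)),\qquad \sigma(t)^2=\operatorname{Var}(X(t)).
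\]
For an integer $C$ with $1\le C<N$, let $T_C$ be the $C$th smallest of the $\tau_n$. Then
\begin{equation}
\label{eq:dual}
\{T_C\le t\}=\{X(t)\ge C\}.
\end{equation}
The function $m$ increases continuously from $0$ to $N$, and the characteristic time $t_C$ is defined by $m(t_C)=C$.

An object placed in the cache at time $0$ is still there at its next request if and only if fewer than $C$ other objects have been requested in between. Its hit rate is thus $h(n)=\P(\tau_n\le T_C)$, while the Che approximation is $\P(\tau_n\le t_C)$.

Throughout, $\mathcal G$ is a standard Gaussian variable with distribution function $\Phi$.

\section{A large cache with Zipf popularity}
\label{sec:zipf}

In this section $q(n)=1/n^\alpha$ with $\alpha>0$. Apart from calculus, we use only the continuity theorem for moment generating functions \cite{Curtiss42}: if $\E(e^{uY_N})\to\E(e^{uY})$ for every real $u$, all these expectations being finite, then $Y_N$ converges in distribution to $Y$.

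\subsection{A preliminary estimate}

For $b>0$, let
\[
\psi_\alpha(b)=\int_0^1\bigl(1-e^{-b/x^\alpha}\bigr)\,dx.
\]
Since $x^{-\alpha}e^{-b/x^\alpha}\le 1/b$, we may differentiate under the integral, and $\psi_\alpha'(b)>0$. By dominated convergence, $\psi_\alpha$ tends to $0$ at $0$ and to $1$ at infinity. It is therefore an increasing bijection from $(0,\infty)$ to $(0,1)$ with a differentiable inverse.

\begin{lemma}
\label{lem:main}
For all $N\ge1$, $b>0$ and $\theta\in\R$,
\[
\left|\log\E\bigl(e^{\theta X(bN^\alpha)}\bigr)-N\theta\psi_\alpha(b)-\frac{N\theta^2}{2}\bigl(\psi_\alpha(2b)-\psi_\alpha(b)\bigr)\right|\le|\theta|+N|\theta|^3.
\]
\end{lemma}

\begin{proof}
Let $p(x)=1-e^{-b/x^\alpha}$, with $p(0)=1$, and $g(x)=\log(1-p(x)+p(x)e^\theta)$. As $\P(\tau_n\le bN^\alpha)=p(n/N)$, independence gives
\[
\log\E\bigl(e^{\theta X(bN^\alpha)}\bigr)=\sum_{n=1}^N g(n/N).
\]
The function $g$ is monotone with values between $0$ and $\theta$. The sum thus differs from $N\int_0^1g(x)\,dx$ by at most $|g(0)-g(1)|\le|\theta|$.

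For fixed $x$, the first three derivatives of $g$ with respect to $\theta$ are $r$, $r(1-r)$ and $r(1-r)(1-2r)$, where $r=pe^\theta/(1-p+pe^\theta)\in[0,1]$. By Taylor's formula,
\[
\bigl|g-\theta p-\tfrac12\theta^2p(1-p)\bigr|\le|\theta|^3.
\]
It remains to integrate over $x\in[0,1]$. The integral of $p$ is $\psi_\alpha(b)$ and that of $p(1-p)=e^{-b/x^\alpha}-e^{-2b/x^\alpha}$ is $\psi_\alpha(2b)-\psi_\alpha(b)$.
\end{proof}

\subsection{The Gaussian limit for $T_C$}

The following is Proposition 3 of \cite{FRR12}, with the remainder $o(N^\alpha)$ improved to $O(N^{\alpha-1})$.

\begin{proposition}
\label{prop:main}
Let $q(n)=1/n^\alpha$ with $\alpha>0$. Fix $0<\delta<1$ and set $C=\lfloor\delta N\rfloor$ and $\beta=\psi_\alpha^{-1}(\delta)$. Then, as $N\to\infty$,
\begin{equation}
\label{eq:tC}
t_C=\beta N^\alpha+O(N^{\alpha-1}),
\end{equation}
and
\[
\frac{\psi_\alpha'(\beta)}{\sqrt{\psi_\alpha(2\beta)-\delta}}\;\frac{T_C-t_C}{N^{\alpha-1/2}}
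\]
converges in distribution to $\mathcal G$.
\end{proposition}

\begin{proof}
Dividing the inequality of Lemma \ref{lem:main} by $|\theta|$ and letting $\theta\to0$ gives
\begin{equation}
\label{eq:mean}
|m(bN^\alpha)-N\psi_\alpha(b)|\le1\qquad\text{for all }b>0.
\end{equation}
The choice $b=t_C/N^\alpha$ yields $|\psi_\alpha(t_C/N^\alpha)-\delta|\le2/N$. Since $\psi_\alpha^{-1}$ is differentiable at $\delta$, this proves (\ref{eq:tC}).

Write $a=\psi_\alpha'(\beta)>0$ and $v=\psi_\alpha(2\beta)-\delta>0$. Fix $y\in\R$ and define $b_N$ by
\[
b_NN^\alpha=t_C+yN^{\alpha-1/2}.
\]
By (\ref{eq:tC}), $b_N=\beta+y/\sqrt N+O(1/N)$. Hence $b_N>0$ for large $N$, and
\[
\frac{N\psi_\alpha(b_N)-C}{\sqrt N}\to ay,\qquad \psi_\alpha(2b_N)-\psi_\alpha(b_N)\to v.
\]
Let $Y_N=(X(b_NN^\alpha)-C)/\sqrt N$. For $u\in\R$, apply Lemma \ref{lem:main} with $\theta=u/\sqrt N$. The error is at most $(|u|+|u|^3)/\sqrt N$, so
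\[
\log\E\bigl(e^{uY_N}\bigr)\to uay+u^2v/2.
\]
Thus $Y_N$ converges in distribution to $ay+\sqrt v\,\mathcal G$. By (\ref{eq:dual}),
\[
\P\left(\frac{T_C-t_C}{N^{\alpha-1/2}}\le y\right)=\P(Y_N\ge0)\to\Phi\left(\frac{ay}{\sqrt v}\right),
\]
which is the second assertion.
\end{proof}

\vspace{2mm}
\noindent{\bf Remark.} The increment $m(t_C+yN^{\alpha-1/2})-m(t_C)$ is of order $\sqrt N$. In \cite{FRR12} it is evaluated with a remainder $o(N)$, so that step needs a finer estimate than the one written there. Inequality (\ref{eq:mean}) supplies it. Note also that, by (\ref{eq:tC}), the Gaussian limit remains valid when $T_C$ is centred on the explicit value $\beta N^\alpha$.

\subsection{The hit rates}

Under the assumptions of Proposition \ref{prop:main}, $T_C/t_C\to1$ in probability. In other words, $\pi_N(\varepsilon)=\P(|\log(T_C/t_C)|>\varepsilon)$ tends to $0$ for each $\varepsilon>0$. For every $q>0$, the function $s\mapsto\exp(-qe^s)$ is Lipschitz with constant $1/e$. Therefore
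\[
\sup_{q>0}\bigl|\E\bigl(e^{-qT_C}\bigr)-e^{-qt_C}\bigr|\le\varepsilon+\pi_N(\varepsilon),
\]
and also $\P(|\log(\tau_n/t_C)|\le\varepsilon)\le2\varepsilon/e\le\varepsilon$. The events $\{\tau_n\le T_C\}$ and $\{\tau_n\le t_C\}$ can differ only when $\tau_n$ lies between $t_C$ and $T_C$, so
\[
\max_{1\le n\le N}\bigl|h(n)-\bigl(1-e^{-q(n)t_C}\bigr)\bigr|\le\varepsilon+\pi_N(\varepsilon).
\]
Both left-hand sides thus tend to $0$. This recovers the conclusion drawn in \cite{FRR12}, that the Che approximation is asymptotically exact in this regime.

\section{General popularity laws}
\label{sec:general}

We now allow arbitrary rates $q(n)>0$. Nothing in this section is needed for Proposition \ref{prop:main}.

\subsection{A Gaussian bound for $X(t)$}

Fix $t>0$, omit it from the notation and let
\[
W=\frac{X-m}{\sigma},\qquad d=\sup_{z\in\R}|\P(W\le z)-\Phi(z)|.
\]
Proposition 1 of \cite{FRR12} states that $d\le0.56/\sigma$. It is derived from the Berry--Esseen inequality with Shevtsova's constant \cite{Shevtsova10}. A direct argument is possible because $X$ is a sum of independent indicators.

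We use Stein's method. The function $f$ below and the monotonicity of $wf(w)$ are classical \cite[Chapter 2]{CGS11}, and the variables $W_n$ come from the zero bias construction of Goldstein and Reinert \cite{GR97}. Goldstein \cite[Example 2.4]{Goldstein22} obtains $d\le2.03/\sigma$ from a general theorem on such couplings. We get a smaller constant by noticing that the two error terms lie in the same short interval.

Let $B_n=\ind{\tau_n\le t}$, $p_n=\E(B_n)$ and $X_n=X-B_n$.

\begin{lemma}
\label{lem:atom}
We have $d\le M$, where $M=\max_{n,k}\P(X_n=k)$.
\end{lemma}

\begin{proof}
Let $R(w)=\Phi(w)/\Phi'(w)=\int_0^\infty e^{ws-s^2/2}\,ds$. The first expression gives $R'=1+wR$. The second shows that $R'$ is increasing and tends to $0$ at $-\infty$. Fix $z$ and define a continuous function by
\[
f(w)=\Phi(-z)R(w)\quad\text{for }w\le z,\qquad f(w)=\Phi(z)R(-w)\quad\text{for }w>z.
\]
Its left derivative satisfies
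\begin{equation}
\label{eq:stein}
f'(w)-wf(w)=\ind{w\le z}-\Phi(z).
\end{equation}
The function $F(w)=f'(w)+\ind{w>z}$ is continuous by (\ref{eq:stein}), and it increases from $0$ to $1$ by the properties of $R'$. Hence
\begin{equation}
\label{eq:mix}
f'(w)=\int_\R\bigl(\ind{w>y}-\ind{w>z}\bigr)\,dF(y).
\end{equation}

Let $U$ be uniform on $(0,1)$ and independent of the $B_n$. Put $W_n=(X_n+U-m)/\sigma$ and $\lambda_n=p_n(1-p_n)/\sigma^2$, so that $\sum_n\lambda_n=1$. Conditioning on $B_n$,
\[
\E\left(\frac{B_n-p_n}{\sigma}f(W)\right)
=\lambda_n\sigma\,\E\left(f\Bigl(\frac{X_n+1-m}{\sigma}\Bigr)-f\Bigl(\frac{X_n-m}{\sigma}\Bigr)\right)
=\lambda_n\E(f'(W_n)).
\]
The left-hand sides add up to $\E(Wf(W))$. With $D_n(y)=\P(W>y)-\P(W_n>y)$, equations (\ref{eq:stein}) and (\ref{eq:mix}) now give
\begin{align*}
\P(W\le z)-\Phi(z)&=\sum_n\lambda_n\E\bigl(f'(W)-f'(W_n)\bigr)\\
&=\sum_n\lambda_n\int_\R\bigl(D_n(y)-D_n(z)\bigr)\,dF(y).
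\end{align*}
Write $m+\sigma y=k+s$ with $k$ an integer and $0\le s<1$. The events $\{W>y\}$ and $\{W_n>y\}$ agree unless $X_n=k$, so
\[
D_n(y)=\P(X_n=k)\bigl(p_n-(1-s)\bigr).
\]
All values of $D_n$ thus lie in $[(p_n-1)M,\,p_nM]$, and $|D_n(y)-D_n(z)|\le M$.
\end{proof}

To bound $M$ we quote Theorem 1 of Baillon, Cominetti and Vaisman \cite{BCV16}, whose proof is a short Fourier inversion. For any sum $S$ of independent Bernoulli variables and any integer $k$,
\begin{equation}
\label{eq:bcv}
\sqrt{\operatorname{Var}(S)}\;\P(S=k)\le0.4688\ldots<0.47.
\end{equation}

\begin{proposition}
For any popularity law and any $t>0$, $d\le0.55/\sigma$.
\end{proposition}

\begin{proof}
If $\sigma\ge1$, then $\operatorname{Var}(X_n)\ge\sigma^2-1/4\ge3\sigma^2/4$. Lemma \ref{lem:atom} and (\ref{eq:bcv}) give $d\le0.94/(\sqrt3\,\sigma)<0.55/\sigma$.

If $\sigma<1$, it suffices to check the familiar bound $d\le0.55$, which holds for any standardized variable. For $z\ge0$, Cantelli's inequality places both $\P(W<z)$ and $\P(W\le z)$ in $[c(z),1]$, where $c(z)=z^2/(1+z^2)$. We have $1-\Phi(z)\le1/2$. Using $\Phi(z)\le\min(1,1/2+0.4z)$, we also have
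\[
\Phi(z)-c(z)\le
\begin{cases}
1/2+0.4z-0.8z^2\le0.55,& 0\le z\le1/2,\\
1/2+0.4z-0.4z=1/2,& 1/2\le z\le1,\\
1-1/2=1/2,& z\ge1.
\end{cases}
\]
The same bounds applied to $-W$ deal with $z<0$.
\end{proof}

\subsection{The summed error of the approximation}

The sum of the errors in the hit rates can be bounded with no Gaussian approximation at all. The idea is the one H\'ajek \cite{Hajek60} used to compare a sample of fixed size with a sample formed by independent trials.

\begin{proposition}
For any popularity law and any integer $C$ with $1\le C<N$,
\[
\sum_{n=1}^N\bigl|h(n)-\bigl(1-e^{-q(n)t_C}\bigr)\bigr|\le\sigma(t_C)\le\sqrt C.
\]
\end{proposition}

\begin{proof}
The sets $\{n:\tau_n\le T_C\}$ and $\{n:\tau_n\le t_C\}$ are nested and almost surely have $C$ and $X(t_C)$ elements, respectively. The sum is therefore at most
\[
\E\left(\sum_{n=1}^N\bigl|\ind{\tau_n\le T_C}-\ind{\tau_n\le t_C}\bigr|\right)=\E\bigl(|X(t_C)-C|\bigr)\le\sigma(t_C),
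\]
since $m(t_C)=C$. Finally, the variance of a sum of independent indicators does not exceed its mean.
\end{proof}

\vspace{2mm}
\noindent{\bf Remark.} The hit rates add up to $C$, so the summed error is at most a fraction $1/\sqrt C$ of their total. This does not by itself imply a small error for each individual object.

\section{Conclusion}

For independent requests with Zipf popularity and a cache proportional to the population, the location of the characteristic time and the Gaussian fluctuations around it both follow from Lemma \ref{lem:main}. The first comes from letting $\theta\to0$ and the second from taking $\theta$ of order $1/\sqrt N$. The error in the lemma is uniform in time, so the only function that has to be expanded in time is $\psi_\alpha$, which does not depend on $N$.

\end{document}
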